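# The Price of Re-Planning Epsilon-Greedy Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Che, Ceylan, McInerney and Kallus tune the exploration rate of an epsilon-greedy recommender by model-predictive control (MPC), which re-optimizes a fixed schedule after each batch. We determine how far this method can be from the best adaptive choice of rates. We use their Gaussian linear model with a standard prior, bounded and well-conditioned user embeddings, and learning from explored users only. The number of items and the dimension are fixed and at least two, and each plan is optimized exactly over whole numbers of explored users.

We construct instances with $n$ users on which MPC has Bayesian regret of order $n^{1/2}$, while the optimal regret has order $n^{3/8}$. A polynomial gap appears even with four periods. We then prove a matching guarantee. If there are at most $L\ge d$ distinct embeddings in dimension $d$, and no batch after the first exceeds $\rho$ times all earlier traffic, the worst-case ratio of MPC's regret to the optimal regret is
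$$\Theta\big(\min\{\rho^{1/3},\ (L^2n)^{1/9},\ n^{1/8}\}\big),$$
with no logarithmic loss.

## 1 Introduction

A platform that launches new items must decide how much traffic to spend on random recommendations. Che et al. [1] treat this as an optimization problem. They approximate the Bayesian regret of a schedule of exploration rates, minimize it, run the first rate, and solve again with the new data. In their experiments this MPC policy compares well with tuned heuristics, and the shape of the traffic has a large effect on which schedule is best.

Their theory bounds the error in evaluating a *fixed* schedule. It leaves open how much better the platform could do by tuning the same rates in another way. There is a specific reason to expect a loss: MPC re-plans in every period, but each plan assumes that no re-planning will follow. When a large batch arrives, MPC may buy all the data it expects to need, although a small part would often have settled the question.

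We measure this loss up to constants. Let $\mathsf{MPC}$ be the Bayesian regret of the policy, and let $\mathsf{OPT}$ be the least Bayesian regret of any adaptive choice of rates. Under the assumptions of Section 3, which include exact planning over whole numbers of users, our contributions are the following.

- We give instances, each a small pilot batch followed by constant traffic, on which $\mathsf{MPC}=\Omega(\mathsf{OPT}^{4/3})$. The ratio reaches order $n^{1/9}$ for a fixed user distribution, and $n^{1/8}$ when the distribution may depend on $n$.
- We show that four periods suffice for a ratio of $\Omega(n^{1/12-\epsilon})$, for any $\epsilon>0$.
- We prove $\mathsf{MPC}=O(\mathsf{OPT}^{4/3})$ for every admissible user distribution and every traffic pattern. The bound holds with randomly sampled data, although the planner uses a population approximation.
- We find the worst-case ratio as a joint function of total traffic, number of user types and spike size. In particular, MPC is optimal up to a constant when spikes are bounded.

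Section 2 reviews related work and Section 3 states the model. Section 4 develops estimates for the value of exploration. Section 5 presents the hard instances, Section 6 gives the matching guarantee, and Section 7 concludes. Proofs are in the Appendix.

## 2 Related Work

**Re-solving open-loop plans.** With an exact model, re-solving is no worse than following the best open-loop plan [2]. Che and Namkoong [3] use this principle for batched experiments. That comparison does not bound the distance to the best adaptive policy, and we know of no earlier bound of this kind for the policy of [1]. Maynard-Zhang et al. [4] separate certainty-equivalent control from optimal control in a system with bilinear observations. Their controller gathers too little information, whereas MPC here buys too much at once. The front-loading of fixed plans in Lemma 1 is an exchange argument, and Gradina [5, Theorem 8] proves an analogue for a scalar probing model.

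**Sequential and batched sampling.** The closest classical work is Chernoff's test for the sign of a normal mean [6]. He compares the Bayes rule with the rule that stops when no fixed amount of further sampling is worthwhile. Related look-ahead rules appear in ranking and selection [7, 8]. The contrast between square-root cost for fixed samples and cube-root cost for sequential samples comes from this literature, and it motivates our construction. Garivier et al. [9] study stopping in explore-then-commit bandits, and Perchet et al. [10] study batching. Our question is how imposed batch sizes and heterogeneous users limit a re-solving rule.

## 3 Setting

We use the model of [1], with $K\ge2$ items and dimension $d\ge2$. In period $t=1,\dots,T$, a known number $n_t\ge1$ of users arrive with iid embeddings $X\sim\mu$. Item $a$ yields reward $X^\top\theta_a+\eta$. With probability $\varepsilon_t$, a user is *explored* and receives a uniformly random item. Otherwise the user receives the item with the highest posterior mean reward. The posterior is updated between periods. Write
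$$N_t=\sum_{s\le t}n_s,\qquad n=N_T,\qquad R_t=n-N_{t-1},\qquad m_t=1+N_{t-1}.$$

**Assumption 1.** The $\theta_a$ are iid $N(0,I_d)$, and the noise variables are iid $N(0,1)$.

**Assumption 2.** The posterior and the choice of rates use only data from explored users.

**Assumption 3.** $\|X\|\le1$ almost surely, and $\mathbb E[XX^\top]\succeq\kappa I$ for a fixed $\kappa\in(0,1/(2d)]$.

The symbols $\lesssim,\gtrsim,\asymp$ hide constants depending only on $K,d,\kappa$ and on exponents declared fixed. The same applies to constants $c,C,C_i$.

Let $u(\theta)$ be the per-user regret of a uniformly random item, and let $u_t$ be its posterior mean. Let $g_t\le u_t$ be the posterior expected per-user regret of the greedy item. With $b_t=\varepsilon_tn_t$, Bayesian regret is
$$\mathbb E\sum_t\big[b_tu_t+(n_t-b_t)g_t\big].$$
Its infimum over adaptive rates $\varepsilon_t\in[0,1]$ is $\mathsf{OPT}$.

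Regret is homogeneous in $X$, so we integrate over unit vectors $x$. Let $\nu$ be the law of $X/\|X\|$ weighted by $\|X\|$. Its mass lies in $[\kappa,1]$. Put $\mathcal I=K^{-1}\mathbb E[XX^\top]$. At a posterior $(\beta,\Sigma)$, define
$$\bar y_a=x^\top\beta_a,\qquad \sigma_a^2=x^\top\Sigma_ax,\qquad \tilde\sigma_a^2(B)=x^\top(\Sigma_a^{-1}+B\mathcal I)^{-1}x.$$
Let $\Psi_x(v)=\mathbb E\max_a(\bar y_a+v_aZ_a)$ with $Z\sim N(0,I_K)$. The planner predicts that greedy regret after $B$ more samples will be
$$G(B)=\int G_x(B)\,\nu(dx),\qquad G_x(B)=\Psi_x(\sigma)-\Psi_x\Big(\sqrt{\sigma^2-\tilde\sigma^2(B)}\Big).\tag{1}$$
In particular $G(0)=g_t$. The objective of [1] is
$$\overline J_t=\sum_{s\ge t}\big[b_su_t+(n_s-b_s)\,G(b_t+\dots+b_{s-1})\big].$$

MPC (Algorithm 2 of [1]) minimizes $\overline J_t$ and uses the first rate. We take the minimization to be exact, over integers $0\le b_s\le n_s$, with a fixed rule for ties. The realized number of explored users is still binomial. The results of Section 5 also hold, with the same proofs, when $b_s$ is real.

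Finally, let $L\le\infty$ be the size of the support of $\mu$, and define the *spike factor*
$$\rho=\max\Big\{1,\ \max_{t\ge2}\frac{n_t}{N_{t-1}}\Big\}.$$

## 4 The Value of Further Exploration

We begin with the shape of a plan. We omit the period from $u$, $g$ and $R$ when it is clear.

**Lemma 1.** *Every minimizer of $\overline J_t$ spends some budget $B^*$ as early as possible, so $b_t=\min(B^*,n_t)$. Let $W$ be the minimum value, and let $\widehat\Phi_t=\sum_{s\ge t}n_sG(N_{s-1}-N_{t-1})$. For all integers $B\ge0$:*

*(a) $W\ge B^*u+(R-B^*)G(B^*)\ge RG(B^*)$;*

*(b) $W\le Bu+RG(B)+\widehat\Phi_t$;*

*(c) $B^*(u-g)\le B(u-g)+RG(B)$.*

*If $T\ge2$, MPC explores the whole first batch.*

To compare policies, draw one infinite iid stream $(X_i,A_i,\eta_i)$ with uniform items $A_i$. Period $t$ reveals the next $Y_t\sim\mathrm{Bin}(n_t,\varepsilon_t)$ observations, where the counts use independent randomness.

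*State $j$* is the posterior after $j$ observations. We mark its quantities by a superscript, write $\mathbb E^j$ for conditional expectation, and put $m=j+1$. Since the greedy choice is Bayes optimal, $g^j$ is a nonnegative supermartingale.

We next define weights that absorb unusual designs and noise. Let
$$\zeta=\sup_{j,a}\,(j+1)\|\Sigma_a^j\|,\qquad S_a^j=\sum_{i\le j}\mathbf 1\{A_i=a\}\eta_iX_i .$$
For $4^k\le m<4^{k+1}$, let
$$U_k=\zeta\Big(1+2^{-k}\max_{i<4^{k+1}}\|S^i\|\Big),\qquad V^j=U_k(1+\|\theta\|).$$

**Lemma 2.** *The $U_k$ are independent of $\theta$, and each fixed moment is bounded uniformly in $k$. Moreover, $\|\beta^j-\theta\|\le2^{-k}V^j$ and $u(\theta)+u^j\lesssim V^j$.*

Exploration is valuable for users whose best item is in doubt. Call $y\in\mathbb R^K$ a *tie* if its maximum is attained at least twice. With $|y|_\sigma^2=\sum_ay_a^2/\sigma_a^2$, define
$$D_x=\min_{y\text{ a tie}}|y-\bar y|_\sigma,\qquad H(\gamma)=\int e^{-\gamma D_x^2}\,\nu(dx),$$
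$$Q=nm^{-3/2}H(1/4),\qquad w=m\sqrt Q.$$

**Lemma 3.** *There is $C_0\ge1$ such that, at every state and for all $B\ge C_0m$,*
$$\zeta^{-K/2}\frac{\sqrt m}{B}e^{-0.55D_x^2}\ \lesssim\ G_x(B)\ \lesssim\ \frac{\sqrt m}{B}e^{-0.45D_x^2}.$$
*In particular $nG(B)\lesssim w^2/B$. Also $ng\lesssim\sqrt\zeta\,mQ$.*

Thus $w$ bounds the scale at which sampling cost balances later regret. The next two lemmas relate the planner's predictions to the data it actually receives.

**Lemma 4.** *There is an integer $C_2\ge1$ such that, at state $j$ and for all integers $B\ge0$:*

*(a) $G(B)\le\mathbb E^jg^{j+\lfloor\kappa B/K\rfloor}$;*

*(b) $g^j-G(B)\le2\,(g^j-\mathbb E^jg^{j+C_2B})$;*

*(c) $\mathbb E^jg^{j+Y}\lesssim G(B)$ if $B\le n_t$ and $Y\sim\mathrm{Bin}(n_t,B/n_t)$.*

**Lemma 5.** *Given the history at the start of period $t$, the expected remaining regret of MPC is $\lesssim R_tg_t$.*

The last ingredient limits what any adaptive policy can achieve.

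**Proposition 1.** *There is $C_1\ge1$ such that the following hold for fixed $p\ge0$ and $\gamma\in(0,1]$.*

*(a) $\mathsf{OPT}\gtrsim\Phi:=\sum_tn_t/m_t$.*

*(b) For all $\lambda\ge C_1$,*
$$\mathbb E\sup_j\,(V^j)^p(j+1)\mathbf 1\{Q^j\ge\lambda\}\lesssim\lambda^{-1/3}\,\mathsf{OPT}.$$

*(c) $\mathbb E[(V^j)^p(Q^j)^\gamma]\lesssim L^{1-\gamma}n^\gamma m^{-(1+3\gamma)/2}$, where $L^0=1$ even if $L=\infty$. In particular $\mathbb Eg^j\lesssim1/m$.*

See the Appendix for the proofs. Informally, a state costs about $mQ^{1/2}$ under a fixed plan and at least $mQ^{1/3}$ under an adaptive policy. A spike lets MPC spend its whole plan at once when $Q^{1/2}\le\rho$. This suggests a worst-case ratio of $Q^{1/6}=\rho^{1/3}$, which the next two sections establish.

## 5 Over-Exploration after a Pilot

For an integer $J\ge1$, let $\mu_J$ place half its mass uniformly on the coordinate basis. It places the other half uniformly on the vectors
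$$x_i=(\cos(i/J),\ \sin(i/J),\ 0,\dots,0),\qquad 0\le i<J.$$
This distribution satisfies Assumption 3 and has $L\le d+J-1$.

**Theorem 1.** *Suppose Assumptions 1–2 hold. Take integers $1\le J\le h$ and put $z=Jh$. Consider users $\mu_J$ and a first batch of size $h^2$, followed by $1+\lceil Cz^4\rceil$ batches of size $z^3h^2$, where $C$ is a sufficiently large constant. Then $\rho=z^3$, $n\asymp z^9/J^2$, and*
$$\mathsf{MPC}\gtrsim z^4,\qquad \mathsf{OPT}\asymp z^3.$$

With probability at least of order $J/h$, the pilot leaves some user type close to a tie. MPC then explores a constant fraction of the second batch. A better policy starts with a small sample, doubles it at each stage, and stops when the remaining greedy regret no longer justifies another stage.

The effect does not need many periods.

**Theorem 2.** *Suppose Assumptions 1–2 hold, and fix $\epsilon>0$. For users $\mu_h$ and four batches of sizes $h^2,h^{12},h^{14},\lceil Ch^{24}\rceil$, with $C$ a sufficiently large constant,*
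$$\mathsf{MPC}\gtrsim n^{1/2},\qquad\mathsf{OPT}\lesssim n^{5/12+\epsilon}.$$

See the Appendix for the proofs. The table lists three cases, up to constants.

| User types | Pilot | Later batches | $\mathsf{MPC}$, at least | $\mathsf{OPT}$, at most |
|---|---|---|---|---|
| $d$ | $n^{2/9}$ | each $n^{5/9}$ | $n^{4/9}$ | $n^{1/3}$ |
| $n^{1/16}$ | $n^{1/8}$ | each $n^{1/2}$ | $n^{1/2}$ | $n^{3/8}$ |
| $n^{1/24}$ | $n^{1/12}$ | $n^{1/2},\ n^{7/12},\ n$ | $n^{1/2}$ | $n^{5/12+\epsilon}$ |

## 6 A Matching Guarantee

The instances of Theorem 1 are the worst possible, up to constants.

**Theorem 3.** *Under Assumptions 1–3, for every sequence of batch sizes, MPC with exact integer planning satisfies*
$$\mathsf{MPC}\lesssim\mathsf{OPT}\cdot\min\{\rho^{1/3},\ (L^2n)^{1/9},\ n^{1/8}\}\qquad\text{and}\qquad\mathsf{MPC}\lesssim\mathsf{OPT}^{4/3}.$$

**Corollary 1.** *In the setting of Theorem 3, take any $n\ge1$, $\rho\ge1$ and $d\le L\le\infty$. Over instances with at most $n$ users, spike factor at most $\rho$ and at most $L$ user types,*
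$$\sup\frac{\mathsf{MPC}}{\mathsf{OPT}}\asymp\min\{\rho^{1/3},\ (L^2n)^{1/9},\ n^{1/8}\}.$$

See the Appendix for the proofs. The nominal Constant, Spike and Increasing patterns of [1] have $\rho=1$, $7$ and $9$. In our setting, no other tuning of the rates improves on MPC by more than a constant factor on those patterns, however large the traffic becomes.

## 7 Conclusion

Re-planning the exploration rate loses at most the cube root of the spike factor, and a small pilot followed by heavy traffic attains this loss. In the worst case, better tuning of the same epsilon-greedy policy reduces regret from order $\mathsf{OPT}^{4/3}$ to $\mathsf{OPT}$.

Our constants depend on $K,d,\kappa$ and are not optimized, so the results do not predict numerical gaps on the benchmarks of [1]. The upper bound uses integer plans. We do not treat optimization error, diagonal covariance approximations, minimum exploration rates, or learning from greedy traffic.

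## Appendix

We use two standard facts.

- *Matrix Chernoff* [11]. Let $M$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most one, with $\mathbb EM\succeq yI$. Then $\mathbb P(\lambda_{\min}(M)<y/2)\le de^{-y/8}$.
- *Binomial median* [12]. A binomial variable with integer mean $b$ is at least $b$ with probability at least $1/2$.

Write $\Delta(y)$ for the gap between the two largest coordinates of $y$, and put $\Delta_x(\theta)=\Delta((x^\top\theta_a)_a)$. The latter is 2-Lipschitz in $\theta$.

### Proof of Lemma 1

The function $\Psi_x$ is convex and coordinatewise nondecreasing on $[0,\infty)^K$. By strict Jensen's inequality, it increases strictly when all coordinates do. Since $\mathcal I\succ0$, the function $G$ is strictly decreasing.

Suppose $b_s<n_s$ and $b_{s'}>0$ for some $s<s'$. Move a feasible amount $\delta>0$ of exploration from $s'$ to $s$, with $\delta=1$ for integer plans. If $M_l$ is the original planned exploration before period $l$, the objective changes by
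$$\delta\,[G(M_{s'}+\delta)-G(M_s)]+\sum_{s<l\le s'}(n_l-b_l)\,[G(M_l+\delta)-G(M_l)]<0.$$
So minimizers spend their budget as early as possible.

With budget $B$, a greedy user in period $s$ costs $G(\min\{B,N_{s-1}-N_{t-1}\})$. This gives (a), and gives (b) for $B\le R$. For $B>R$, use $W\le Ru$.

For (c), we may assume $B<B^*$. Reduce the budget to $B$. Each of the $B^*-B$ dropped users saves at least $u-g$, and every other user's cost rises by at most $G(B)$. Optimality of $B^*$ gives (c).

In period 1 we have $u=g$. A budget $B\le n_1$ then costs $n_1g+(n-n_1)G(B)$, which is strictly decreasing in $B$. ∎

### Proof of Lemma 2

We always have $\|\Sigma_a^j\|\le1$. Matrix Chernoff therefore gives $\mathbb P(\zeta>y)\le\sum_{j\ge y-1}Kd\,e^{-cj}$ for $y\ge C$. Given the design, $S^j$ is a Gaussian martingale with covariance at most $jI$. Doob's inequality and Cauchy–Schwarz now bound the moments of $U_k$. Neither the design nor the noise depends on $\theta$.

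The error bound follows from $\beta_a^j-\theta_a=\Sigma_a^j(S_a^j-\theta_a)$. Finally, $u(\theta)\lesssim\|\theta\|$ and $u^j\lesssim1+\|\beta^j\|$. ∎

### Proof of Lemma 3

Take $C_0=100K/\kappa$ and write $D=D_x$. Then
$$\frac1m\le\sigma_a^2\le\frac\zeta m,\qquad \frac1{2B}\le\tilde\sigma_a^2\le\frac K{\kappa B}\le\frac1{100m}.$$
Let $\hat y\sim N(\bar y,\operatorname{diag}(\sigma^2-\tilde\sigma^2))$, with density $\varphi$. Let $y_a=\hat y_a+\tilde\sigma_aZ_a$ with $Z$ independent of $\hat y$. If $\hat a$ maximizes $\hat y$, then $G_x(B)=\mathbb E[\max_ay_a-y_{\hat a}]$.

For $v\in\mathbb R^{K-1}$, let $v^{a,\xi}$ be obtained by inserting $\max v+\xi$ as coordinate $a$. The density of $\Delta(\hat y)$ is
$$\psi(\xi)=\sum_a\int\varphi(v^{a,\xi})\,dv,\qquad\xi\ge0.$$

*Upper bound.* Since $v^{a,0}$ is a tie, $|v^{a,\xi}-\bar y|_\sigma\ge(D-\xi\sqrt m)_+$. Also
$$\varphi(y)\lesssim\Big(\prod_a\sigma_a^{-1}\Big)e^{-|y-\bar y|_\sigma^2/2}.$$
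Split the coefficient $1/2$ as $0.48+0.02$, and use the second part to integrate over $v$. This gives
$$\psi(\xi)\lesssim\sqrt m\,e^{-0.48(D-\xi\sqrt m)_+^2}\le\sqrt m\,e^{-0.45D^2+8m\xi^2}.$$
The loss is at most $(2\tilde\sigma_{\max}\|Z\|-\Delta(\hat y))_+$. Hence
$$G_x(B)\lesssim\sqrt m\,e^{-0.45D^2}\,\tilde\sigma_{\max}^2\,\mathbb E\big[\|Z\|^2e^{0.32\|Z\|^2}\big]\lesssim\frac{\sqrt m}Be^{-0.45D^2}.$$

*Lower bound.* Let $y^*$ be a nearest tie, and let $a$ index one of its largest coordinates. Take $\xi\le m^{-1/2}$, and take $v$ within $m^{-1/2}$ of $y^*_{-a}$ in each coordinate. Then $|v^{a,\xi}-\bar y|_\sigma\le D+2\sqrt K$. Integrating over these $v$ gives
$$\psi(\xi)\gtrsim m^{-(K-1)/2}(m/\zeta)^{K/2}e^{-(D+2\sqrt K)^2/1.98}\gtrsim\zeta^{-K/2}\sqrt m\,e^{-0.55D^2}.$$
Put $\delta=(2B)^{-1/2}$. Given any $\hat y$ with gap at most $\delta$, comparison with the runner-up shows that the expected loss is at least $\mathbb E(\sqrt2\,\delta Z_1-\delta)_+\gtrsim\delta$. Thus $G_x(B)\gtrsim\delta\int_0^\delta\psi$, which is the claimed bound.

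*Current regret.* The current greedy item loses nothing unless the standardized posterior error $Z$ has norm at least $D$. Its loss is at most $2\sigma_{\max}\|Z\|$. Therefore $G_x(0)\lesssim\sqrt{\zeta/m}\;e^{-D^2/4}$. Integrate over $x$. ∎

### Proof of Lemma 4

The case $B=0$ is immediate. Condition on the users and items of the new samples, and let $\widehat I_a$ be their design matrices. By Gaussian conditioning, expected greedy regret is given by (1) with $\widehat I_a$ in place of $B\mathcal I$. It is at most $g^j$, and it decreases as these matrices increase.

For (a), we have $\widehat I_a\preceq(\kappa B/K)I\preceq B\mathcal I$. For (b), matrix Chernoff gives $\widehat I_a\succeq BI\succeq B\mathcal I$ for all $a$ with probability at least $1/2$, once $C_2$ is large.

For (c), let $\chi\ge1$ be the least number such that
$$\Sigma_a^{-1}+B\mathcal I\preceq\chi\,(\Sigma_a^{-1}+\widehat I_a)\quad\text{for all }a.$$
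We always have $\chi\le1+B$. By matrix Chernoff, $\chi\le2K/\kappa$ except with probability $Kd\,e^{-cB}$. Hence $\mathbb E^j\chi\lesssim1$.

The realized posterior variances satisfy $\hat\sigma^2\le\chi\tilde\sigma^2$. Put $v=\sqrt{\sigma^2-\tilde\sigma^2}$ and $\hat v=\sqrt{\sigma^2-\hat\sigma^2}$. Coordinatewise,
$$\sigma-\hat v\le\hat\sigma^2/\sigma\le2\chi(\sigma-v).$$
So $v\le(1-\frac1{2\chi})\sigma+\frac1{2\chi}\hat v$. Monotonicity and convexity give $\Psi_x(\sigma)-\Psi_x(\hat v)\le2\chi G_x(B)$. Integrate and take expectations. ∎

### Proof of Lemma 5

All expectations are conditional on the history at period $t$. Greedy users cost at most $R_tg_t$, by the supermartingale property. It remains to bound $\mathbb E\sum_{s\ge t}b_su_s$. We use an online version of the Vitali covering argument.

Let $j_s$ be the sample count and $B_s$ the planned budget at the start of period $s$. Keep a deadline, initially $j_t$. *Mark* period $s$ if $b_s\ge1$ and $j_s+b_s$ exceeds the deadline. On marking, open the window $(j_s,j_s+C_2B_s]$ and move the deadline to its right endpoint. Deadlines increase, and all windows lie in $(j_t,j_t+C_2R_t]$.

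Condition on $\theta$ and the whole stream. Given earlier counts, we still have $Y_s\ge b_s$ with probability at least $1/2$. This has two consequences.

1. Consider a marked period $s$ and the periods before the next mark. Among these, the intervals $(j_l,j_l+b_l]$ with $Y_l\ge b_l\ge1$ are disjoint and lie in the window of $s$. So the expected sum of the $b_l$ over these periods is at most $2C_2B_s$.
2. Each index $i$ lies in at most three windows in expectation. Indeed, after the first window containing $i$ opens, each later marked period has $j_s+b_s>i$. With probability at least $1/2$ the count then passes $i$, and no further window contains it.

No exploration precedes the first mark. Multiplying the first conclusion by $u(\theta)$ and averaging gives
$$\mathbb E\sum_{s\ge t}b_su_s\le2C_2\,\mathbb E\sum_{s\text{ marked}}B_su_s.$$
The zero budget costs $R_sg_s$. Writing $G_s$ for the prediction (1) in period $s$, Lemma 1(a) therefore gives
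$$B_su_s\le R_t\,(g_s-G_s(B_s))+B_sg_s.\tag{2}$$

Put $\alpha_i=g^{i-1}-\mathbb E^{i-1}g^i\ge0$. By Lemma 4(b), $g_s-G_s(B_s)$ is at most twice the conditional expectation of $\sum\alpha_i$ over the window of $s$. By the second conclusion, the first terms of (2) have expected sum at most
$$6R_t\,\mathbb E\sum_{i>j_t}\alpha_i\le6R_tg_t.$$

Let $\ell(\theta)$ be the per-user regret of the period-$t$ greedy rule. Then $g_s$ is at most the period-$s$ posterior mean of $\ell(\theta)$. Given $\theta$ and the stream, the second conclusion bounds the expected sum of the marked budgets by $3R_t$. So the second terms of (2) have expected sum at most $3R_t\,\mathbb E\ell(\theta)=3R_tg_t$. ∎

### Proof of Proposition 1

Define
$$\omega(\theta,r)=\nu\{x:\Delta_x(\theta)\le r\},\qquad q(\theta,r)=nr^3\omega(\theta,r),$$
$$r_\lambda(\theta)=\inf\{r:q(\theta,r)\ge\lambda\}.$$
Steps 1–5 prove (a) and the estimate
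$$\mathbb E\big[(1+\|\theta\|)^p\,r_\lambda(\theta)^{-2}\big]\lesssim\lambda^{-1/3}\,\mathsf{OPT}\qquad(\lambda\ge1).\tag{3}$$

Gaps depend only on the projection of $\theta$ onto $\mathcal C=\{\theta:\sum_a\theta_a=0\}$, which has dimension $d_0=(K-1)d\ge2$. The orthogonal component is independent under the prior. Fix that component and any policy.

For $\theta\in\mathcal C$, let $f(\theta)$ be the policy's expected regret, and put $F=\int_{\|\theta\|\le3}f$. Balls and volumes are taken in $\mathcal C$. The prior density is bounded below on this ball, so uniform lower bounds on $F$ give lower bounds on $\mathsf{OPT}$. Since $\mathbb E|X^\top v|\ge\kappa\|v\|$ for all $v$, we have $u(\theta)\gtrsim\|\theta\|$ on $\mathcal C$.

*Step 1: geometry.* Suppose $\Delta_x(\theta)\le r$, and let $\mathcal B$ be the ball of radius $4r$ about $\theta$. We claim:

- **(G1)** Each of the top two items at $(x,\theta)$ leads all others by at least $r$ on a fraction $\gtrsim1$ of $\mathcal B$.
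- **(G2)** For $\delta\le r$, we have $\Delta_x\le\delta$ on a fraction $\gtrsim\delta/r$ of $\mathcal B$.

For such an item $a$, let $v$ be the projection onto $\mathcal C$ of the vector with $x$ in block $a$ and zeros elsewhere. Then $1/\sqrt2\le\|v\|\le1$. The lead $x^\top\theta_a-\max_{a'\ne a}x^\top\theta_{a'}$ is 2-Lipschitz, and it rises by $\xi$ when $\xi v$ is added.

For (G1), use the ball of radius $r/2$ about $\theta+3rv$. For (G2), consider the lines $\theta+v'+\xi v$ with $v'\perp v$ and $\|v'\|\le r/2$. On each line, the lead lies in $[0,\delta]$ for an interval of $\xi$ of length $\delta$ within $[-2r,3r]$.

*Step 2: testing.* We use Le Cam's two-point method. Suppose that, at some $\theta_0\in\mathcal B$, the expected number of samples before period $t$ is at most $1/(256r^2)$. For every $\theta'\in\mathcal B$, the chain rule bounds the KL divergence between the histories under $\theta_0$ and $\theta'$ by $1/8$. Their total variation distance is thus at most $1/4$.

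Let $\pi_{t,x}(\theta')$ be the probability that direction $x$ is assigned an item with loss at least $r$ in period $t$. One of the top two items is assigned with probability at most $1/2$ under $\theta_0$, hence at most $3/4$ under $\theta'$. By (G1),
$$\operatorname{avg}_{\mathcal B}\pi_{t,x}\gtrsim1\quad\text{whenever }\Delta_x(\theta)\le r.\tag{4}$$

For $r=1/(16\sqrt{m_t})$ the sampling condition always holds. The period-$t$ regret averaged over $\mathcal B$ is then $\gtrsim n_tr\,\omega(\theta,r)$. Applying (G2) to the unit ball about the origin gives $\int_{\|\theta\|\le1}\omega(\theta,r)\,d\theta\gtrsim r$. Integrating and summing over $t$ gives $F\gtrsim\Phi\ge1$. This proves (a).

*Step 3: the case $\lambda=1$.* Let
$$\mathcal S=\{1\le\|\theta\|<2\},\qquad\mathcal S'=\{1/2\le\|\theta\|\le5/2\}.$$
Take $\theta\in\mathcal S'$ and $r\le1/16$ with $q(\theta,r)\ge1$. We claim that $f\gtrsim r^{-2}$ on a constant fraction of $\mathcal B$.

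If the expected total sample count exceeds $1/(256r^2)$ throughout $\mathcal B$, the claim follows from $u\gtrsim1$ there. Otherwise (4) holds for every $t$. Average $\pi_{t,x}$ with weights $n_t\,\nu(dx)$ over periods and over $\{x:\Delta_x(\theta)\le r\}$. The result $\bar\pi$ lies in $[0,1]$ and has mean $\gtrsim1$ on $\mathcal B$. The claim follows from $f\ge nr\,\omega(\theta,r)\,\bar\pi\ge r^{-2}\bar\pi$.

By Fubini's theorem,
$$\operatorname{vol}\{\theta\in\mathcal S':q(\theta,r)\ge1\}\lesssim\operatorname{vol}\{\|\theta\|\le3:f(\theta)\ge cr^{-2}\}.$$
Multiply by $r^{-2}$ and sum over dyadic $r\le1/16$. This gives $\int_{\mathcal S'}r_1^{-2}\lesssim1+F\lesssim F$.

*Step 4: the cube root.* Take $\theta\in\mathcal S$ and $r\le1/16$ with $q(\theta,r)\ge\lambda$. Put $\delta=r\lambda^{-1/3}$. Restrict $\nu$ to $\{x:\Delta_x(\theta)\le r\}$, and scale it down to a measure $\nu'$ of mass $1/(n\delta^3)$. Then
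$$\min\{1,q(\theta',\delta)\}\ge n\delta^3\,\nu'\{x:\Delta_x(\theta')\le\delta\}.$$
By (G2), the right side has average $\gtrsim\lambda^{-1/3}$ over $\theta'\in\mathcal B$. Since $q(\theta',r)/r^3$ is nondecreasing in $r$, the left side is at most $\min\{1,(\delta/r_1(\theta'))^3\}$. Apply Fubini's theorem and sum over dyadic $r\le1/16$:
$$\sum_rr^{-2}\operatorname{vol}\{\theta\in\mathcal S:q(\theta,r)\ge\lambda\}\lesssim\lambda^{-1/3}\int_{\mathcal S'}\sum_r\delta^{-2}\min\Big\{1,\frac{\delta^3}{r_1^3}\Big\}\lesssim\lambda^{-1/3}F.\tag{5}$$

Because $d\ge2$, each $\Delta_x$ vanishes at a point of $\mathcal C$ of norm $3/2$, whose blocks are all orthogonal to $x$. Thus (G2) gives $\int_{\mathcal S}\omega(\theta,1/16)\,d\theta\gtrsim1$. It follows that $q(\theta,1/16)\ge cn$ on a subset of $\mathcal S$ of volume $\gtrsim1$. Taking $\lambda=cn$ in (5) gives $F\gtrsim n^{1/3}$. This also holds if $cn<1$, since $F\gtrsim1$.

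We always have $r_\lambda\ge(\lambda/n)^{1/3}$. Where $r_\lambda\ge1/16$, this gives $r_\lambda^{-2}\le16(n/\lambda)^{1/3}$. Combining with (5), we obtain $\int_{\mathcal S}r_\lambda^{-2}\lesssim\lambda^{-1/3}F$.

*Step 5: scaling.* For $\xi\le1$, use $r_\lambda(\xi\theta)=\xi\,r_{\lambda/\xi^3}(\theta)$. For $\xi\ge1$, use $r_\lambda(\xi\theta)\ge r_\lambda(\theta)$. These give
$$\int_{\xi\mathcal S}r_\lambda^{-2}\lesssim\max\{\xi^{d_0-1},\xi^{d_0}\}\,\lambda^{-1/3}F.$$
Summing over dyadic $\xi$ against the Gaussian density proves (3).

*Step 6: proof of (b).* Let $4^k\le j+1<4^{k+1}$, and put $r=2^{-k}$ and $V=V^j$. We have $\Delta_x(\beta^j)\le2\sigma_{\max}D_x$. Lemma 2 therefore gives
$$\Delta_x(\theta)\le2rV(1+D_x).\tag{6}$$
Using $e^{-D^2/4}\lesssim(1+D)^{-9}$, we obtain
$$Q^j\lesssim nr^3\sum_{l\ge0}2^{-9l}\omega(\theta,2^lVr)\lesssim\sup_{l\ge0}2^{-9l}q(\theta,2^lVr).$$
Take $C_1$ large and $\lambda\ge1$. If $Q^j\ge C_1\lambda$, then for some $l$,
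$$U_k\ge\frac{2^{k-l}\,r_{2^{9l}\lambda}(\theta)}{1+\|\theta\|}.$$

By Lemma 2, $\mathbb E[U_k^p\mathbf 1\{U_k\ge y\}]\lesssim\min\{1,y^{-4}\}$. Condition on $\theta$ and bound the supremum in (b) by a sum over $k$ and $l$. Summing over $k$ first, the expectation at threshold $C_1\lambda$ is
$$\lesssim\sum_l4^l\,\mathbb E\big[(1+\|\theta\|)^{p+2}\,r_{2^{9l}\lambda}(\theta)^{-2}\big]\lesssim\lambda^{-1/3}\,\mathsf{OPT}\sum_l2^{-l},$$
where the last step uses (3).

*Step 7: proof of (c).* By (6), $e^{-\gamma D_x^2/4}\lesssim V^2\min\{1,r^2/\Delta_x(\theta)^2\}$. The gap $\Delta_x(\theta)$ is one of the numbers $|x^\top(\theta_a-\theta_{a'})|$, and each difference is $N(0,2)$. Since $U_k$ is independent of $\theta$,
$$\mathbb E\big[V^pe^{-\gamma D_x^2/4}\big]\lesssim r.$$
For $\gamma=1$, integrate over $x$. For $\gamma<1$ and $L<\infty$, use subadditivity of $y\mapsto y^\gamma$ and $\sum_x\nu(\{x\})^\gamma\le L^{1-\gamma}$. The bound on $\mathbb Eg^j$ then follows from Lemma 3. ∎

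### Proof of Theorem 1

*MPC over-explores.* We prove a more general claim. For users $\mu_J$ with $J\le h$ and $n_1=h^2$, there is a constant $C$ such that
$$n_2\ge Ch^2\ \text{ and }\ R_3\ge CJn_2^2/h\quad\Longrightarrow\quad\mathsf{MPC}\gtrsim n_2J/h.\tag{7}$$

Let $\Theta$ be the set of parameters satisfying these conditions:

- $\|\theta_1-(10,0,\dots,0)\|\le1$, and $\|\theta_a\|\le1$ for $a\ge3$.
- The first two coordinates of $\theta_2-\theta_1$ form a vector of length in $[1/2,1]$, whose angle is within $1/(2h)$ of $\pi/2+i/J$ for some $0\le i<J$.
- The remaining coordinates of $\theta_2-\theta_1$ have norm at most one.

The angular intervals have disjoint interiors, and $\Theta$ lies in a fixed bounded set. Hence $\mathbb P(\Theta)\gtrsim J/h$. On $\Theta$ we have $u(\theta)\gtrsim1$. At the corresponding direction $x=x_i$, items 1 and 2 are the best two, and $\Delta_x(\theta)\le1/h$.

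MPC begins period 2 at state $h^2$, by Lemma 1. Intersect $\Theta$ with the independent event that the corresponding $U_k$ is at most a large constant. By Lemma 2, this event has probability at least $1/2$.

On the intersection, $\zeta$ and $u_2$ are bounded and $\Delta_x(\beta)\lesssim1/h$. So $D_x\le\sqrt m\,\Delta_x(\beta)\lesssim1$, and Lemma 3 gives $G_x(B)\asymp h/B$ for $B\ge C_0m$. Choose a small constant $\xi>0$, and then $C$ large. We obtain
$$G_x(\xi n_2)-G_x(n_2)\ge h/n_2.$$

This direction has weight at least $1/(2J)$, and $G_{x'}$ is decreasing for every other direction $x'$. Replacing any budget $B\le\xi n_2$ by $n_2$ therefore lowers the planning objective by at least
$$\frac{R_3h}{2Jn_2}-n_2u_2>0.$$
Thus $b_2>\xi n_2$ on an event of probability $\gtrsim J/h$ on which $u(\theta)\gtrsim1$. This proves (7).

For the batches of the theorem, (7) gives $\mathsf{MPC}\gtrsim z^4$ once $z$ exceeds a constant. For bounded $z$, use $\mathsf{MPC}\ge\mathsf{OPT}\gtrsim1$.

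*A better policy.* Lemma 3 and Proposition 1(c) imply, for $M>0$ and fixed $\gamma\in(0,1]$,
$$\mathbb E\big[(1+u(\theta))\min\{ng^j,M\}\big]\lesssim(ML)^{1-\gamma}n^\gamma(j+1)^{-(1+\gamma)/2}.\tag{8}$$

Explore the whole pilot, and then run stages $i=1,2,\dots$ with $M_i=2^ih^2$. At the start of stage $i$, stop exploring permanently if $ng\le M_i$. Otherwise spend a budget of $M_i$ as early as possible. Start the next stage in the following period, unless the horizon has ended.

Draw the binomial counts in advance, as if this process never ended. The count $j_i$ before stage $i$ is independent of $\theta$ and the stream. It is a sum of independent Bernoulli variables with mean at least $M_i/2$. By the Chernoff bound, $\mathbb E(1+j_i)^{-y}\lesssim M_i^{-y}$ for $0\le y\le1$.

The pilot costs $O(h^2)$. A stage has at most $n_2$ greedy users, so greedy users within stages cost
$$\lesssim\sum_in_2/M_i\lesssim z^3.$$
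The remaining cost at stage $i$ is $M_iu(\theta)$ if the stage runs, and at most $ng^{j_i}$ if the policy stops. Apply (8) with $\gamma=1$ and with $\gamma=1/4$. These costs sum to
$$\lesssim\sum_i\min\big\{n/M_i,\ L^{3/4}n^{1/4}M_i^{1/8}\big\}\lesssim(L^2n)^{1/3}\lesssim z^3,$$
because the two geometric sequences cross at $M=(n/L)^{2/3}$. Hence $\mathsf{OPT}\lesssim z^3$. Proposition 1(a) gives $\mathsf{OPT}\gtrsim n_2/m_2\gtrsim z^3$. ∎

### Proof of Theorem 2

We may assume $h$ is large. Claim (7) with $J=h$ gives $\mathsf{MPC}\gtrsim h^{12}\asymp\sqrt n$.

For the comparison policy, explore the first batch and set $b_2=h^{10}$. These two periods cost $O(h^{10})$. If $ng_3\le h^{14}$, stop exploring. Otherwise explore the whole third batch and act greedily in the fourth.

By (8), the expected cost of stopping or of exploring the third batch is $\lesssim h^{10+4\gamma}$. The fourth period after exploration contributes $\lesssim n/h^{14}\lesssim h^{10}$. Take $\gamma=\min\{1,6\epsilon\}$. ∎

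### Proof of Theorem 3

If $T=1$, all policies have the same regret, so assume $T\ge2$. Let $Q_t,V_t,w_t$ be the values at state $N_{t-1}$. Define
$$\Xi_t=V_t^{K+2}\min\big\{w_t,\sqrt{m_{t+1}w_t}\big\}\,\mathbf 1\{Q_t\ge C_1\}.$$
We first show that
$$\mathsf{MPC}\lesssim\Phi+\mathbb E\max_{2\le t\le T}\Xi_t.\tag{9}$$

Let $\tau$ be the first period $t\ge2$ in which
$$Q_t<C_1,\qquad\text{or}\qquad n_t\ge C_0w_t,\qquad\text{or}\qquad b_t<n_t.$$
Set $\tau=T+1$ if there is none. MPC explores every user before $\tau$. The event $\{\tau=t\}$ is therefore determined by the first $N_{t-1}$ observations.

*Before $\tau$.* The cost is $\mathbb E[u(\theta)N_{\tau-1}]$. If $\tau=2$, then $m_\tau\le2\Phi$. Otherwise period $\tau-1$ fails all three conditions, so $m_\tau\lesssim w_{\tau-1}$ and
$$(u(\theta)+\sqrt\zeta)\,m_\tau\lesssim\Xi_{\tau-1}.$$
Thus $\mathbb E[(u(\theta)+\sqrt\zeta)m_\tau]$ is bounded by a constant times the right side of (9).

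*The planned cost of delay.* We claim that $\mathbb E\widehat\Phi_\tau\lesssim\Phi$, where $\widehat\Phi_{T+1}=0$. For each period $s$, put
$$i_s=N_{(\tau\wedge s)-1}+\Big\lfloor\frac\kappa K\big(N_{s-1}-N_{(\tau\wedge s)-1}\big)\Big\rfloor.$$
This is a bounded stopping time of the stream, and $i_s\ge\lfloor\kappa N_{s-1}/K\rfloor$. Lemma 4(a), optional stopping and Proposition 1(c) give
$$\mathbb E\widehat\Phi_\tau\le\sum_sn_s\,\mathbb Eg^{i_s}\lesssim\Phi.$$

*From $\tau$ onward.* Suppose $\tau\le T$. There are three cases. In the last two, Lemmas 5 and 4(c) bound the expected regret after period $\tau$ by a constant times $R_{\tau+1}G(b_\tau)$.

**Case 1: $Q_\tau<C_1$.** Lemmas 5 and 3 bound the remaining regret by a constant times $\sqrt\zeta\,m_\tau$. We have already controlled this quantity.

**Case 2: $Q_\tau\ge C_1$ and $b_\tau=n_\tau\ge C_0w_\tau$.** The regret after period $\tau$ is $\lesssim nG(n_\tau)\lesssim w_\tau$. Lemma 1(c) with $B=\lceil C_0w_\tau\rceil$ gives $n_\tau(u_\tau-g_\tau)\lesssim V_\tau w_\tau$. Also $n_\tau g_\tau\le\widehat\Phi_\tau$. Since $m_{\tau+1}\ge w_\tau$, the total is $\lesssim\widehat\Phi_\tau+\Xi_\tau$.

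**Case 3: $Q_\tau\ge C_1$ and $b_\tau<n_\tau$.** Here $B^*=b_\tau$, so the remaining regret is $\lesssim W$. Omit the subscript $\tau$ and put $\Gamma(\gamma)=R\sqrt m\,H(\gamma)$. Then $\Gamma(0.45)\le\Gamma(0.25)\le w^2$.

Apply Lemma 1(b) and Lemma 3 with $B=\lceil C_0m+\sqrt{\Gamma(0.45)}\rceil$. This gives
$$W\lesssim\widehat\Phi+V\big(m+\sqrt{\Gamma(0.45)}\big)\lesssim\widehat\Phi+Vw.\tag{10}$$
On the other hand, $B^*\le C_0m_{\tau+1}$. Lemma 1(a) and the lower bound of Lemma 3 give $\Gamma(0.55)\lesssim V^{K/2}m_{\tau+1}W$. By Hölder's inequality,
$$\sqrt{\Gamma(0.45)}\le\Gamma(0.55)^{1/3}\,\Gamma(0.25)^{1/6}\lesssim\big(V^{K/2}m_{\tau+1}wW\big)^{1/3}.$$
Insert this in the first inequality of (10), and absorb the factor $W^{1/3}$ by Young's inequality. Since $m\le\min\{w,m_{\tau+1}\}$, we get
$$W\lesssim\widehat\Phi+V^{K+2}\sqrt{m_{\tau+1}w}.$$
Together with (10), this gives $W\lesssim\widehat\Phi_\tau+\Xi_\tau$ and proves (9).

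*Summing over scales.* Fix $\Lambda\ge1$. If $Q_t\le\Lambda$, use $w_t=m_tQ_t^{1/2}$. If $Q_t>\Lambda$, the AM–GM inequality gives
$$\sqrt{m_{t+1}w_t}\le m_t(\Lambda Q_t)^{1/4}+n_t(Q_t/\Lambda)^{1/4}.$$
Hence, on $\{Q_t\ge C_1\}$,
$$\Xi_t\le V_t^{K+2}m_t\min\{Q_t^{1/2},(\Lambda Q_t)^{1/4}\}+V_t^{K+2}n_t(Q_t/\Lambda)^{1/4}\mathbf 1\{Q_t>\Lambda\}.\tag{11}$$
By Proposition 1(b), the expected maximum of the first term, restricted to this event, is
$$\lesssim\sum_{\lambda=C_1,2C_1,4C_1,\dots}\min\{\lambda^{1/2},(\Lambda\lambda)^{1/4}\}\,\lambda^{-1/3}\,\mathsf{OPT}\lesssim\Lambda^{1/6}\,\mathsf{OPT}.$$

For $\Lambda=\rho^2$, we have $n_t\le\Lambda^{1/2}m_t$. The second term of (11) is then at most the first. With (9) and Proposition 1(a), this gives the factor $\rho^{1/3}$.

For the other two factors, sum the second term over $t$. For fixed $\gamma\in[1/4,1]$, Proposition 1(c) bounds the expected sum by a constant times
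$$L^{1-\gamma}(n/\Lambda)^\gamma\sum_tn_t\,m_t^{-(1+3\gamma)/2}.$$
If $L<\infty$, take $\gamma=1/3$ and $\Lambda=(L^2n)^{2/3}$. This bound becomes $(L^2n)^{1/9}\Phi$, and $\Lambda^{1/6}=(L^2n)^{1/9}$.

For arbitrary $L$, Cauchy–Schwarz and the case $\gamma=1$ give $\mathbb E[V_t^{K+2}Q_t^{1/2}]\lesssim\sqrt n/m_t$. The expected sum is therefore $\lesssim\sqrt{n/\Lambda}\;\Phi$. Taking $\Lambda=n^{3/4}$ gives the factor $n^{1/8}$.

Finally, $\rho\le2\Phi\lesssim\mathsf{OPT}$. Hence $\mathsf{MPC}\lesssim\rho^{1/3}\,\mathsf{OPT}\lesssim\mathsf{OPT}^{4/3}$. ∎

### Proof of Corollary 1

Theorem 3 gives the upper bound. For the lower bound, let $z_0$ be a small constant $c$ times the stated minimum. If $z_0<1$, use $\mathsf{MPC}\ge\mathsf{OPT}$. Otherwise apply Theorem 1 with
$$J=\min\{L-d+1,\lfloor\sqrt{z_0}\rfloor\},\qquad h=\lfloor z_0/J\rfloor\ge J.$$
Then $z_0/2\le z\le z_0$. The instance has at most $L$ user types and spike factor $z^3\le\rho$. Its number of users is
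$$\lesssim z_0^9/L^2+z_0^8\lesssim c^8n,$$
which is at most $n$ for small $c$. Its regret ratio is $\gtrsim z$. ∎

## References

[1] E. Che, H. Ceylan, J. McInerney and N. Kallus. Optimization of epsilon-greedy exploration. arXiv:2506.03324, 2025.

[2] D. P. Bertsekas. Dynamic programming and suboptimal control: A survey from ADP to MPC. *European Journal of Control* 11, 2005.

[3] E. Che and H. Namkoong. Adaptive experimentation at scale: A computational framework for flexible batches. arXiv:2303.11582, 2023.

[4] L. Maynard-Zhang, S. Choi, Y. Sattar, Y. Jedra, S. Dean and M. Fazel. Performance gaps between open-loop, certainty-equivalent, and optimal control under action-dependent observations. arXiv:2610.33412, 2026.

[5] I. Gradina. Information–exploration duality under identification: Sharp regret constants, probe-variance caps, and the alignment price of confounding. arXiv:2612.11287, 2026.

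[6] H. Chernoff. Sequential test for the mean of a normal distribution III (small $t$). *Annals of Mathematical Statistics* 36, 1965.

[7] P. I. Frazier and W. B. Powell. Paradoxes in learning and the marginal value of information. *Decision Analysis* 7, 2010.

[8] S. E. Chick and P. I. Frazier. Sequential sampling with economics of selection procedures. *Management Science* 58, 2012.

[9] A. Garivier, E. Kaufmann and T. Lattimore. On explore-then-commit strategies. arXiv:1605.08988, 2016.

[10] V. Perchet, P. Rigollet, S. Chassang and E. Snowberg. Batched bandit problems. *Annals of Statistics* 44, 2016.

[11] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12, 2012.

[12] R. Kaas and J. M. Buhrman. Mean, median and mode in binomial distributions. *Statistica Neerlandica* 34, 1980.
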